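\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Vnom}{V_{\mathrm{nom}}}
\newcommand{\Qnom}{Q^{\mathrm{nom}}}
\newcommand{\Qavg}{Q^{\mathrm{avg}}}
\newcommand{\unom}{u^{\mathrm{nom}}}
\newcommand{\Srho}{\mathcal S_{\rho_\Omega}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of Conditional Forward Invariance for Optimization-Based Voltage Control in Virtual Power Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a three-step proof of the voltage invariance theorem of Khatana, Chakraborty and Salapaka, in corrected form. The printed statement, which allows arbitrary radii, is false. Its proof relies on feasibility of the sampled problems, a bound on the initial input, and an inequality $c_\star<\alpha\rho_\Omega$. With these as hypotheses, and with simpler constants, we prove both invariance conclusions. When the voltage radius is at most the nominal voltage, the original inequality implies ours. For larger radii the original inequality can hold while invariance fails, whereas ours remains sufficient.
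\end{abstract}

\section{The Secondary Voltage Control Setup}\label{sec:setup}
The system studied here is the voltage loop of the virtual power plant in~\cite{KCS}, with $n$ grid-forming inverters. Inverter $i$ obeys the compensated droop law and the filter equation
\begin{align}
b_i(V_i-\Vnom)&=u_i-a_i\Qavg_i,\label{eq:droop}\\
\tau_i\dot Q^{\mathrm{avg}}_i&=-\Qavg_i+Q_i(V).\label{eq:filter}
\end{align}
Here $\Vnom>0$ is the nominal voltage, $\tau_i$ is the filter time constant, and
\[
a_i:=(1+\beta_{Q_i})r_{V_i},\qquad b_i:=1+\beta_{V_i},
\]
with droop coefficient $r_{V_i}>0$ and real design parameters $\beta_{Q_i},\beta_{V_i}$. The reactive power is $Q(V)=\diag(V)\mathcal BV$. The symmetric matrix $\mathcal B$ has entries $\mathcal B_{ij}=B_{ij}$ for $j\ne i$ and $\mathcal B_{ii}=-B_i^{\mathrm{sh}}-\sum_{j\ne i}B_{ij}$, where $B_{ij}\le0$ and $B_i^{\mathrm{sh}}<0$ are the line and shunt susceptances.

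Samples are taken at $t_0=0$ and $t_{s+1}=t_s+\Delta_s+\Delta$, where $\Delta_s\ge0$ and $\Delta>0$. The input $u$ is held at $u(t_s)$ for time $\Delta_s$. It then moves at constant velocity to $u(t_{s+1})=x_s$. The command $x_s$ minimizes $\sum_i(x_i-\gamma_i)^2$ subject to $x_1=\dots=x_n$ and
\begin{equation}\label{eq:constraint}
|x_i-a_i\Qavg_i-\beta_{V_i}(V_i-\Vnom)|\le V_\Delta\quad\forall i,
\end{equation}
where $V_\Delta>0$, $\gamma_i:=(1+\beta_{Q_i})(\Vnom-V_i)-\beta_{V_i}r_{V_i}\Qavg_i$, and all measurements are taken at $t_s$. The loop is defined only while these problems are feasible.

Theorem~1 of~\cite{KCS} asserts that an ellipsoid and a product of two balls, both centered at the nominal point, are forward invariant. Article~\cite{KCS2} repeats the statement and its seven-step proof. The statement lists $c_\star<\alpha\rho_\Omega$ among its conclusions, for arbitrary radii, and in that form it is false (Example~\ref{ex:small}). The proof uses this inequality in Step~7 without deriving it, assumes a bound on $u(0)$ in Step~3, and takes feasibility for granted. We make these three hypotheses explicit and add no others. The steady-state and frequency results of~\cite{KCS} are not treated here.

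The two sets, the function $\Psi$, the convexity bound on $u$ and the use of a Lipschitz bound on $Q$ are taken from~\cite{KCS}. Testing invariance on the boundary is a classical method that goes back to Nagumo; see~\cite{Blanchini}. Our case distinction is in the spirit of Lyapunov small-gain arguments~\cite{JMW}. Boundedness under droop control without this secondary layer was proved in~\cite{Schiffer}. The proof below invokes no result from these works.

\section{Invariance Analysis}
Let $\Qnom:=Q(\Vnom\one)$ and $\unom_i:=a_i\Qnom_i$, and put
\begin{align*}
v&:=V-\Vnom\one,& q&:=\Qavg-\Qnom,\\
w&:=u-\unom,& F&:=Q(V)-\Qnom.
\end{align*}
Then~\eqref{eq:droop} reads
\begin{equation}\label{eq:alg}
b_iv_i=w_i-a_iq_i.
\end{equation}
Write $\tau_{\min},\tau_{\max}$ for the extreme time constants, $T:=\diag(1/\tau_i)$ and $\alpha:=1/\tau_{\max}$, so that $T\succeq\alpha I$. Differentiating~\eqref{eq:alg} and using~\eqref{eq:filter} gives
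\begin{equation}\label{eq:dyn}
\dot v=-Tv+\alpha f,\qquad \dot q=-Tq+\alpha g,
\end{equation}
where
\[
f_i:=\frac{\tau_{\max}}{b_i\tau_i}(w_i+\tau_i\dot w_i-a_iF_i),\qquad
g_i:=\frac{\tau_{\max}}{\tau_i}F_i.
\]
Throughout, $\|\cdot\|$ is the Euclidean norm. Time derivatives are right derivatives, which exist at every time because $u$ is continuous and piecewise affine.

\subsection{Analysis of the Voltage and Filter Loop}
Let $a:=\max_i|a_i|$, $b:=\min_ib_i$, $d_i:=\sum_j|\mathcal B_{ij}|$, $d:=\max_id_i$, and
\[
\kappa:=\frac{\tau_{\max}}{\tau_{\min}},\qquad
k:=\max_i\frac{\tau_{\max}|a_i|}{b_i\tau_i}.
\]
For radii $R_V,R_q>0$, fix an input radius
\begin{equation}\label{eq:X}
X\ge\sqrt n\,V_\Delta+aR_q+\max_i|\beta_{V_i}|\,R_V,
\end{equation}
and set $L:=d(2\Vnom+R_V)$, $\ell:=\kappa L$, and
\begin{equation}\label{eq:h}
h:=kLR_V+\frac{\kappa X}{b}+\frac{2\tau_{\max}X}{b\Delta}.
\end{equation}

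The proof views~\eqref{eq:dyn} as two stable filters, with inputs of size at most $h$ and $\ell\|v\|$. It also keeps the algebraic relation~\eqref{eq:alg}, which shows that $\|v\|$ can exceed $h$ only while $\|q\|$ is decreasing.

\begin{theorem}\label{thm:main}
Let $\tau_i>0$ and $b_i>0$ for all $i$, let $R_V,R_q,\nu>0$, and let $X$ satisfy~\eqref{eq:X}. Define
\begin{align*}
\Omega&:=\{(v,q):\|v\|\le R_V,\ \|q\|\le R_q\},\\
\Psi(v,q)&:=\tfrac16v^\top Tv+\tfrac\nu2\|q\|^2,\\
\rho_\Omega&:=\min\{\tfrac\alpha6R_V^2,\tfrac\nu2R_q^2\},\qquad
c_\star:=\alpha h^2\bigl(\tfrac\alpha6+\tfrac\nu2\ell^2\bigr),
\end{align*}
and $\Srho:=\{\Psi\le\rho_\Omega\}$, a subset of $\Omega$. Suppose that every sampled problem is feasible, that $\|w(0)\|\le X$, and that
\begin{equation}\label{eq:cond}
c_\star<\alpha\rho_\Omega.
\end{equation}
Then a trajectory starting in $\Omega$ exists and stays in $\Omega$ for all $t\ge0$, and a trajectory starting in $\Srho$ stays in $\Srho$.
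\end{theorem}

\begin{proof}
Consider a time $t$ such that the state lies in $\Omega$ on $[0,t]$.

\textbf{Step 1: Bounds on the two filters.}
Constraint~\eqref{eq:constraint} says that
\[
|x_{s,i}-\unom_i-a_iq_i(t_s)-\beta_{V_i}v_i(t_s)|\le V_\Delta .
\]
By~\eqref{eq:X}, every $x_s$ with $t_s\le t$ lies in the ball of radius $X$ about $\unom$. This ball is convex and contains $u(0)$, so at time $t$ we have $\|w\|\le X$ and $\|\dot w\|\le2X/\Delta$. Next,
\[
F=\diag(v)\mathcal BV+\Vnom\mathcal Bv .
\]
Here $\|\mathcal BV\|_\infty\le d(\Vnom+R_V)$, and $\|\mathcal Bv\|\le d\|v\|$ since $\mathcal B$ is symmetric. Thus $\|F\|\le L\|v\|$, and so $\|f\|\le h$ and $\|g\|\le\ell\|v\|$. In~\eqref{eq:dyn}, apply $2y^\top z\le\|y\|^2+\|z\|^2$ to the pairs $(v,f)$, $(q,g)$ and $(Tv,\alpha f)$, and use $T\succeq\alpha I$. This gives
\begin{align}
\tfrac{d}{dt}\|v\|^2&\le\alpha(h^2-\|v\|^2),\label{eq:dv}\\
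\tfrac{d}{dt}\|q\|^2&\le\alpha(\ell^2\|v\|^2-\|q\|^2),\label{eq:dq}\\
\tfrac{d}{dt}v^\top Tv&\le\alpha^2h^2-\|Tv\|^2\le\alpha(\alpha h^2-v^\top Tv).\label{eq:dT}
\end{align}

\textbf{Step 2: An alternative from the droop law.}
We claim that
\begin{equation}\label{eq:alt}
\|v\|\le h\qquad\text{or}\qquad\ell\|v\|<\|q\|.
\end{equation}
Suppose $\|q\|\le\ell\|v\|$, and let $p$ be the norm of the vector $(a_iq_i/b_i)_i$. Then $p\le k\|q\|\le\kappa kLR_V$, and also $p\le aR_q/b\le X/b$. Since $\kappa^{-1}+(\kappa-1)\ge1$, relation~\eqref{eq:alg} yields
\[
\|v\|\le\frac Xb+\frac p\kappa+(\kappa-1)p\le kLR_V+\frac{\kappa X}{b}\le h.
\]

\textbf{Step 3: No exit through the boundary.}
Condition~\eqref{eq:cond} implies $h<R_V$ and $\ell h<R_q$. There are three boundary cases.
\begin{itemize}
\item If $\|v\|=R_V$, then $\frac d{dt}\|v\|^2<0$ by~\eqref{eq:dv}.
\item If $\|q\|=R_q$, both cases of~\eqref{eq:alt} give $\ell\|v\|<\|q\|$. Hence $\frac d{dt}\|q\|^2<0$ by~\eqref{eq:dq}.
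\item If $\Psi=\rho_\Omega$, then $\dot\Psi<0$. Indeed, for $\|v\|\le h$, \eqref{eq:dq} and~\eqref{eq:dT} give $\dot\Psi\le c_\star-\alpha\rho_\Omega$. For $\|v\|>h$, the right side of~\eqref{eq:dT} is negative, and by~\eqref{eq:alt} so is that of~\eqref{eq:dq}.
\end{itemize}
Let $\mathcal K$ be $\Omega$ or $\Srho$. Suppose a trajectory starts in $\mathcal K$ and leaves it, and let $t$ be the infimum of the times at which it is outside. As $\mathcal K$ is closed, the state lies in $\mathcal K\subseteq\Omega$ on $[0,t]$. Each function defining $\mathcal K$ is then either strictly below its bound at $t$ or has a negative right derivative there. So the state stays in $\mathcal K$ for some time after $t$, a contradiction.

Finally, eliminating $v$ by~\eqref{eq:alg} leaves a locally Lipschitz equation for $q$ on each sampling interval. Its solution is bounded and $t_s\ge s\Delta$, so it exists for all $t\ge0$.
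\end{proof}

The assumptions $\tau_i\ge1$ and $V_i>0$ of~\cite{KCS} were not needed, and positivity is a consequence when $R_V<\Vnom$. The theorem also covers initial states in $\Omega\setminus\Srho$, which are included in the statement in~\cite{KCS} but not in its proof.

The ratio $c_\star/(\alpha\rho_\Omega)$ is smallest at $\nu=\alpha R_V^2/(3R_q^2)$, where~\eqref{eq:cond} becomes
\[
(h/R_V)^2+(\ell h/R_q)^2<1.
\]
The hypotheses can be met for any network and any radii. Take $\beta_{V_i}=0$ and equality in~\eqref{eq:X}. Then $h\to0$ as $a,V_\Delta\to0$, and $x=0$ is feasible throughout $\Omega$ once $a(\|\Qnom\|+R_q)\le V_\Delta$.

\subsection{Supporting Results}
Theorem~\ref{thm:main} does not depend on this subsection, which compares it with the statement in~\cite{KCS}. In our notation, the constants of~\cite{KCS} are built from
\begin{align*}
L_Q&:=\textstyle(\sum_id_i^2)^{1/2}(2\sqrt n\,\Vnom+R_V),\\
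B_1&:=\textstyle\max_i|1+\beta_{Q_i}|+\sqrt n\max_i|\beta_{V_i}|,\\
B_2&:=\textstyle\max_i|\beta_{V_i}r_{V_i}|+\sqrt n\,a,\\
X_\star&:=\sqrt n\,V_\Delta+\|\unom\|+B_1R_V+B_2(R_q+\|\Qnom\|),
\end{align*}
and the bound assumed there is $\|w(0)\|\le X_\star$. Two further constants are specified there only by upper bounds, which we take as their values: $K_u=1/(3b\tau_{\min}^2)$ and $K_d=1/(3b\tau_{\min})$. With $\Gamma:=\diag(a_i/(3b_i\tau_i^2))$, put
\begin{align*}
H_0&:=\|\Gamma\Qnom\|,& H_1&:=L_Q\Vnom\|\Gamma\one\|,\\
H_2&:=K_uX_\star,& H_3&:=2K_dX_\star/\Delta.
\end{align*}
Positive parameters $\varepsilon_0,\dots,\varepsilon_3,\varepsilon_q,\nu$ are chosen so that
\[
a_V:=\frac{\alpha^2}3-\sum_{j=0}^3\frac{\varepsilon_j}2-\frac{\nu L_Q^2}{2\varepsilon_q\tau_{\min}^2},\qquad
a_q:=\nu\Bigl(\alpha-\frac{\varepsilon_q}2\Bigr)
\]
are positive. The inequality used in~\cite{KCS} is $\hat c<\hat\alpha\rho_\Omega$, with the same $\rho_\Omega$ as ours and
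\begin{align*}
\hat c&:=\sum_{j=0}^3\frac{H_j^2}{2\varepsilon_j}+\Vnom|\one^\top\Gamma\Qnom|,\\
\hat\alpha&:=\frac{\min\{a_V,a_q\}}{\max\{1/(6\tau_{\min}),\nu/2\}}.
\end{align*}

The next result shows that nothing is lost by using our constants when $R_V\le\Vnom$. This range includes every $\Omega$ on which the voltages are positive.

\begin{proposition}\label{prop:compare}
Let $R_V\le\Vnom$ and $X=X_\star$. Then~\eqref{eq:X} holds, and $c_\star/\alpha\le\hat c/\hat\alpha$ for every admissible choice of the parameters above. Hence $\hat c<\hat\alpha\rho_\Omega$ implies~\eqref{eq:cond}, for the same sets $\Omega$ and $\Srho$.
\end{proposition}
\begin{proof}
Inequality~\eqref{eq:X} holds term by term. Since $L_Q/\tau_{\min}\ge\alpha\ell$ and $\alpha\le\varepsilon_q/2+\alpha^2/(2\varepsilon_q)$,
\[
a_V+a_q\ell^2\le\tfrac13\alpha^2-\tfrac12\textstyle\sum_j\varepsilon_j.
\]
Since $R_V\le\Vnom$, the three terms of~\eqref{eq:h} are at most $3H_1/\alpha^2$, $3H_2/\alpha^2$ and $3H_3/\alpha^2$, respectively. Therefore
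\[
\hat\alpha\,\frac{c_\star}{\alpha}\le(a_V+a_q\ell^2)h^2
\le\sum_j\Bigl(H_jh-\frac{\varepsilon_j}2h^2\Bigr)\le\hat c.\qedhere
\]
\end{proof}

The first example shows that some condition on the radii is necessary.

\begin{example}\label{ex:small}
Take $n=1$, $\mathcal B=\Vnom=\tau_1=r_{V_1}=V_\Delta=1$, $\beta_{V_1}=\beta_{Q_1}=0$ and $\Delta=6$. Start at $v=q=w=0$, so that $V(0)=u(0)=1$. Then
\[
\dot V=1+u+\dot u-V-V^2,
\]
and $x_s=1-V(t_s)$ whenever $|u(t_s)|\le1$. By induction over the sampling intervals, $-\frac12\le u\le1$, $|\dot u|\le\frac14$ and $0<V<\frac32$, because these input bounds give $\dot V>0$ at $V=0$ and $\dot V<0$ at $V=\frac32$. So all printed hypotheses of~\cite[Theorem~1]{KCS} hold for all time.

However, $x_0=0$, and~\eqref{eq:alg} gives $v(t_1)+q(t_1)=-1$. If $R_V+R_q<1$, the trajectory has left $\Omega$. Thus neither $\Omega$ nor any sublevel set of $\Psi$ inside it is invariant.
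\end{example}

The second example shows that the constants of~\cite{KCS} must be changed if $R_V>\Vnom$ is allowed.

\begin{example}\label{ex:large}
Take $n=2$, $\tau_i=b_i=R_V=R_q=1$, $\Delta_0>0$ and $\nu=\frac13$, so that $\Srho$ is the unit ball. For small $\sigma>0$, let $B_{12}=-\sigma$ and $a_1=\frac12$, and define $V_\Delta>0$ by $2(V_\Delta+\frac12)^2=1-9\sigma^2$. Let $\varepsilon_2=\frac13$ and $\varepsilon_q=1$. Give each of
\[
\Vnom,\ -B_i^{\mathrm{sh}},\ 1+\beta_{Q_i},\ a_2,\ 1/\Delta,\ \varepsilon_0,\ \varepsilon_1,\ \varepsilon_3
\]
the value $\eta>0$. As $\eta\to0$, we have $X_\star^2\to1-9\sigma^2$ and $L_Q^2\to8\sigma^2$, so
\[
6\hat c\to1-9\sigma^2,\qquad6\hat\alpha\rho_\Omega\to1-8\sigma^2.
\]
Start on the boundary of $\Srho$, at
\[
v=\sqrt{1-\sigma^2/100}\,(\tfrac35,\tfrac45),\qquad q=(-\tfrac\sigma{10},0).
\]
Both voltages are positive, and $x=0$ is feasible. During the initial hold, $3\dot\Psi=\sum_i(q_i-a_iv_i)(F_i-q_i)$. In the limit $\eta\to0$ we have $F_1=\sigma v_1(v_1-v_2)$, and so
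\[
\|w(0)\|^2=1-\tfrac{3\sigma}{50}+O(\sigma^2),\qquad
\dot\Psi(0)=\tfrac{\sigma}{500}+O(\sigma^2).
\]
Fix $\sigma$ small and then $\eta$ small. Then $\hat c<\hat\alpha\rho_\Omega$ and $\|w(0)\|<X_\star$, yet the trajectory leaves $\Srho$ immediately.
\end{example}

The step of~\cite{KCS} that fails here is its Lemma~1, which asserts $\Sigma\mathcal B+\mathcal B\Sigma\succeq0$ for a positive diagonal matrix $\Sigma$. For $\Sigma=\diag(1,16)$ and $\mathcal B=\bigl[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\bigr]$, that sum has determinant $-33$. The proof of Theorem~\ref{thm:main} uses no sign property of $\mathcal B$.

\end{document}
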